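# Multivariate Myriad Filters under White Student-t Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized multivariate myriad filter fits an elliptical Student-$t$ distribution to $n$ image patches with $d$ pixels, although the noise it is meant to remove acts on each pixel independently. We determine the cost of this mismatch for large patches. First, we prove a central limit theorem for the filtered pixels in which $n/d$ may tend to infinity arbitrarily slowly and the noise need not have a mean. For Cauchy noise the asymptotic variance is $2d/(\pi n)$, compared with $2/n$ for the pixelwise filter. Second, we show that the error under Cauchy noise does not tend to zero when $n$ is proportional to $d$.

## 1 Introduction

Myriad filters are maximum likelihood (ML) estimators for the Cauchy distribution and serve to remove impulsive noise. Laus, Pierre and Steidl [15] used them pixel by pixel in a nonlocal denoising method. Laus and Steidl [16] passed from pixels to patches. Their generalized multivariate myriad filter (GMMF) restores a patch with $d$ pixels as the ML location $\hat\mu$ of a $d$-variate Student-$t$ distribution fitted to $n$ similar patches.

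Two different models meet here. In the multivariate Student-$t$ distribution, all pixels of a patch share one random scale. The noise in [16] is white, so that each pixel has its own. For Cauchy noise a typical pixel is then of order one, while nearly every patch contains a pixel of order $d$. Since the filter has only one weight per patch, it is not clear how much of this noise it removes. We answer this question for $n$ independent noisy copies of one patch.

For fixed $d$ and $n\to\infty$, asymptotic normality of Student-$t$ estimators is known, see the survey [5]. That weighting whole observations copes badly with outliers in single coordinates was pointed out by Alqallaf et al. [1] in terms of breakdown, and it motivated the alternative $t$-model of Finegold and Drton [8]. In growing dimension, M-estimators of scatter were analyzed in [4, 17, 22] for data with finite variance and further moment or concentration assumptions. There all weights are asymptotically equal. For location problems with high-dimensional elliptical data we refer to [6].

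Closest to our method is the work of Franks and Moitra [9] and of Lau and Ramachandran [14]. They control Tyler's estimator for elliptical data through expansion properties, in [14] down to the optimal sample size $n\gtrsim d$. Both need the normalized sample to be nearly isotropic in the spectral norm. For white noise of infinite variance this fails if $n=o(d\log d)$. Indeed, a fixed fraction of the patches is dominated by one pixel, and some pixel positions are hit far more often than the average.

In this paper, we show that under white standard Cauchy noise
$$\sqrt{n/d}\;\hat\mu_j\ \Rightarrow\ \mathcal N(0,2/\pi)$$
whenever $d\to\infty$, $n/d\to\infty$ and $n$ is at most polynomial in $d$. Here the noise-free patch is $0$. The limit does not depend on the degrees of freedom used in the filter. For comparison, the asymptotic variance of the Cauchy ML location under its own model is $\frac{d+3}{(d+1)n}$ per coordinate [13], which is $2/n$ for the pixelwise filter. Thus the efficiency of the patchwise filter relative to the pixelwise one is asymptotically $\pi/d$. We obtain the corresponding law for all white Student-$t$ noises except the one with two degrees of freedom. For Cauchy noise we also show that the filter is inconsistent if $n/d$ tends to a limit in $(1,\infty)$.

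In Section 2, we describe the filter by leverage scores and collect deterministic tools. Section 3 contains the required properties of the noise. The central limit theorem is proved in Section 4, and proportional sample sizes are treated in Section 5. Section 6 lists open problems.

## 2 Myriad Weights and Leverage Scores

In this section, we rewrite the likelihood equations as conditions on the diagonal of a projection matrix and study how this diagonal reacts to changes of the weights. Throughout, $\nu\ge1$ is fixed, $n\ge d+\nu+2$, and
$$N:=\frac{n}{d+\nu}.$$
By $\|\cdot\|$ we denote the Euclidean or spectral norm. Functions of vectors are taken componentwise. A vector has *median 0* if at most half of its entries are positive and at most half are negative.

### 2.1 Weights of the Filter

For $x_1,\dots,x_n\in\mathbb R^d$, the GMMF computes the minimizer $(\hat\mu,\hat\Sigma)$ of
$$L(\mu,\Sigma)=\frac1N\sum_{i=1}^n\log(\nu+\delta_i)+\log\det\Sigma,\qquad \delta_i=(x_i-\mu)^{\mathrm T}\Sigma^{-1}(x_i-\mu).$$
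If the samples have a joint density, then almost surely $L$ and $L(0,\cdot)$ each have exactly one critical point, which is the minimizer, see [12] and [16, Section 4]. Let $\hat w$ and $w^0$ be the vectors with entries $1/(N(\nu+\delta_i))$ at these two minimizers. By the likelihood equations both are probability vectors, the scatter matrices are the corresponding weighted second moments about $\hat\mu$ and $0$, and
$$\hat\mu=X^{\mathrm T}\hat w,$$
where $X\in\mathbb R^{n\times d}$ has the rows $x_i$. We call a quantity *even* if it is unchanged when any single $x_i$ is replaced by $-x_i$. The vector $w^0$ is even, whereas $\hat w$ is not.

For $V\in\mathbb R^{n\times D}$ of rank $D$ with rows $v_i$ and for positive weights $w$, put
$$M(w):=\sum_i w_iv_iv_i^{\mathrm T},\qquad P_{ik}(w):=\sqrt{w_iw_k}\,v_i^{\mathrm T}M(w)^{-1}v_k,\qquad \ell_i(w):=P_{ii}(w).$$
Then $P$ is the orthogonal projection onto the range of $\operatorname{diag}(\sqrt w)V$. The *leverage scores* $\ell_i$ sum to $D$ and do not change if $w$ is multiplied by a constant. We add a superscript $V$ when needed.

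Let $Z:=(X,\sigma\mathbf 1)$ with some $\sigma>0$, whose value does not affect $P^Z$. Then $\ell_i^Z(\hat w)=\hat w_i(1+\delta_i)$ and $\ell^X_i(w^0)=w_i^0\delta_i$ at the respective minimizers. Hence
$$\ell_i^V(w)+\beta w_i=\frac1N\qquad\text{for }(V,\beta,w)=(Z,\nu-1,\hat w)\ \text{ and }\ (X,\nu,w^0).\tag{1}$$

### 2.2 Energy and Expansion

The function $t\mapsto\log\det M(\mathrm e^t)$, known from the work of Barthe [2], has at $w=\mathrm e^t$ the gradient $\ell(w)$ and the Hessian
$$\mathcal E_w(f,g):=\frac12\sum_{i,k}P_{ik}(w)^2(f_i-f_k)(g_i-g_k).$$
We write $\mathcal E_w(f):=\mathcal E_w(f,f)$ and $\operatorname{cut}_w(S):=\mathcal E_w(1_S)=\sum_{i\in S,k\notin S}P_{ik}^2$. A stability property like part (i) below is also used in [11].

**Lemma 2.1 (Change of Weights).**

(i) If $\mathrm e^{s_1}w\le w'\le \mathrm e^{s_2}w$, then $\mathcal E_{w'}(f)\ge \mathrm e^{s_1-s_2}\mathcal E_w(f)$ and $\ell(w')\le \mathrm e^{s_2-s_1}\ell(w)$.

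(ii) If $w$ and $w'$ differ in at most $k$ entries, then $\|\ell(w)-\ell(w')\|_1\le2k$ and $\operatorname{cut}_{w'}(S)\ge\frac12\operatorname{cut}_w(S)-2k$. Zero weights are allowed here as long as $M$ is invertible.

(iii) Let $\Delta=\log(w'/w)$ and $f=\phi(\Delta)$, where $\phi$ is nondecreasing, 1-Lipschitz and $|\phi|\le1$. Then
$$\langle f,\ell(w')-\ell(w)\rangle\ge \mathrm e^{-2}\mathcal E_w(f).$$

*Proof.* (i) We have $\mathrm e^{s_1}M(w)\preceq M(w')\preceq \mathrm e^{s_2}M(w)$ and
$$\mathcal E_w(f)=\|(I-P)\operatorname{diag}(f)P\|_F^2=\min_{B\in\mathbb R^{D\times D}}\sum_iw_i\|M(w)^{-1/2}(f_iv_i-Bv_i)\|^2 .$$
Both claims follow.

(ii) The vectors $\operatorname{diag}(\sqrt w)Vu$ with $u$ orthogonal to the $k$ affected rows lie in the ranges of both projections. Hence $P(w)-P(w')$ is a difference of two orthogonal projections of rank at most $k$. This gives the first claim and $\|P(w)-P(w')\|_F^2\le2k$. The second claim follows since $\sqrt{\operatorname{cut}(S)}$ is the Frobenius norm of a block of $P$.

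(iii) Integrate the Hessian from $\log w$ to $\log w+f$, and from there to $\log w'$. By (i), the first segment contributes at least $\mathrm e^{-2}\mathcal E_w(f)$. On the second one the integrand $\mathcal E(f,\Delta-f)$ is nonnegative, because $f$ and $\Delta-f$ are both nondecreasing functions of $\Delta$. ∎

The next lemma combines the pruning of a graph to an expander, see e.g. [19], with the usual proof of Cheeger's inequality.

**Lemma 2.2 (Expanding Core).** Let $0<c\le1$ and $0\le 48bN\le cn$. Assume that $\operatorname{cut}_w(S)\ge c|S|/N-b$ whenever $|S|\le n/2$, and that $E_0:=\{i:\ell_i(w)>2/N\}$ has at most $b$ elements. Then there is a set $K$ with $|K^c|\le12bN/c$ such that
$$\mathcal E_w(f)\ge\frac{c^2}{144N}\sum_{i\in K}f_i^2\qquad\text{for all } f \text{ with median } 0.$$

*Proof.* Put $c_1:=c/6$. Since $\operatorname{cut}(S)=\operatorname{cut}(S^c)$, we have $\operatorname{cut}(S)\ge2c_1|S|/N-b$ for $|S|\le3n/4$. Let $E$ maximize $c_1|S|/N-\operatorname{cut}(S)$ among the sets $S\supset E_0$ with $|S|\le 3n/4$. The maximum is at least $-\operatorname{cut}(E_0)\ge-b$, so that $|E|\le2bN/c_1\le n/4$.

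Let $K:=E^c$. For $S\subset K$ with $|S|\le n/2$, maximality gives
$$\sum_{i\in S,\,k\in K\setminus S}P_{ik}^2\ge\operatorname{cut}(S\cup E)-\operatorname{cut}(E)\ge c_1|S|/N .$$
Let $f\ge0$ have median 0. Integrating over the level sets of $f^2$ and using the Cauchy–Schwarz inequality, we get
$$\frac{c_1}N\sum_Kf_i^2\le\frac12\sum_{i,k\in K}P_{ik}^2|f_i^2-f_k^2|\le\mathcal E_w(f)^{1/2}\Big(\frac4N\sum_Kf_i^2\Big)^{1/2}.$$
For general $f$, use $\mathcal E_w(f)\ge\mathcal E_w(f_+)+\mathcal E_w(f_-)$. ∎

## 3 White Student-t Noise

In this section, we fix the noise model and introduce explicit weights which will turn out to approximate $\hat w$.

By affine equivariance we may assume that the noise-free patch is $0$ and the noise level is $1$. Thus the entries of $X$ are independent standard Student-$t$ variables with $\alpha>0$ degrees of freedom. We assume $\alpha\ne2$ and set $a:=\min\{\alpha,2\}$. The model in [16] has $\alpha=\nu$, but we do not require this.

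All limits refer to $d\to\infty$ with $n=n(d)$, and $d$ is assumed to be large. The constants $c,C>0$ do not depend on $d$ and may change from line to line. We abbreviate "with probability tending to one" by w.h.p. By $J$ we denote a uniformly distributed pixel index which is independent of $X$. Given the rows up to sign, their signs are independent and uniform.

### 3.1 Basic Properties

One entry satisfies $\mathbb P(|x_{11}|>t)\sim\tau_\alpha t^{-\alpha}$ with $\tau_\alpha=2\alpha^{\alpha/2-1}\Gamma(\frac{\alpha+1}2)/(\sqrt\pi\,\Gamma(\frac\alpha2))$. By the classical limit theorems, $d^{-2/a}\|x_1\|^2\Rightarrow R$, where $R=\alpha/(\alpha-2)$ for $\alpha>2$ and $\mathbb E\,\mathrm e^{-sR}=\exp(-\tau_\alpha\Gamma(1-\frac\alpha2)s^{\alpha/2})$ for $\alpha<2$. Integration over $s$ yields
$$c_\alpha:=\frac1{\mathbb E R^{-1}}=\begin{cases}\big(\tau_\alpha\Gamma(1-\frac\alpha2)\big)^{2/\alpha}\big/\,\Gamma(1+\frac2\alpha),&\alpha<2,\\ \alpha/(\alpha-2),&\alpha>2.\end{cases}\tag{2}$$
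In particular, $c_1=2/\pi$.

Part (i) of the following lemma is a variant of a distance estimate of Bordenave, Caputo and Chafaï [3]. Part (ii) is related to Indyk's use of Cauchy matrices for sketching [10].

**Lemma 3.1.**

(i) For every $p>0$ and every orthogonal projection $\Pi$ of rank at least $d/2$ we have $\mathbb E\|\Pi x_1\|^{-p}\le C_p\,d^{-p/a}$.

(ii) Let $k\log(\mathrm en/k)=o(d)$. Then, uniformly over all $t\in\mathbb R$ and all $u\in\mathbb R^n$ with at most $k$ nonzero entries,
$$\tfrac1d\big|\{j:(X^{\mathrm T}u)_j>t\}\big|-\mathbb P\big((X^{\mathrm T}u)_1>t\big)\to0\quad\text{in probability}.$$
In particular, $(X^{\mathrm T}u)_J=O_P(\|u\|_a)$ even if such a vector $u$ depends on $X$.

*Proof.* (i) The characteristic function $\varphi$ of $x_{11}$ satisfies $0<\varphi(t)<1$ for $t\neq0$, decays exponentially, and fulfills $1-\varphi(t)\ge c|t|^a$ near $0$. Thus $\varphi(t)\le\exp(-c\min\{|t|^a,|t|^{a/2}\})$. For $\|z\|_a=1$ and $t\ge1$ this gives $\prod_j\varphi(tz_j)\le\exp(-ct^{a/2})$. Now let $z=\Pi g$ with $g$ standard normal. Then
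$$\mathbb E\|\Pi x_1\|^{-p}=C\int_0^\infty t^{p-1}\,\mathbb E\,\mathrm e^{-t^2\|\Pi x_1\|^2/2}\,\mathrm dt=C\,\mathbb E\int_0^\infty t^{p-1}\prod_j\varphi(tz_j)\,\mathrm dt\le C\,\mathbb E\|z\|_a^{-p}.$$
By Hölder's inequality, $\|z\|_2\le\|z\|_a^{\vartheta}\|z\|_4^{1-\vartheta}$ with $\frac12=\frac\vartheta a+\frac{1-\vartheta}4$. The variable $\|z\|_2^2$ is $\chi^2$-distributed with at least $d/2$ degrees of freedom, and the $z_j$ are normal with variance at most one. Hence each moment of $d^{1/2}/\|z\|_2$ and of $d^{-1/4}\|z\|_4$ is bounded, and the same follows for $d^{1/a}/\|z\|_a$.

(ii) The $d$ columns of $X$ are i.i.d. The half-spaces $\{y:u^{\mathrm T}y>t\}$ in question cut out at most $m=\binom nk(2\mathrm ed/(k+1))^{k+1}=\mathrm e^{o(d)}$ subsets from any $2d$ points. By the Vapnik–Chervonenkis inequality [21], the uniform deviation exceeds a fixed $s>0$ with probability at most $4m\,\mathrm e^{-ds^2/8}\to0$. For deterministic $u$, truncation and Chebyshev's inequality give $\mathbb P(|(X^{\mathrm T}u)_1|>t\|u\|_a)\le Ct^{-a}$. This implies the last claim. ∎

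### 3.2 Inverse Square Weights

Until the end of Section 4 we make the following assumption.

**Assumption 3.2.** We have $d\to\infty$, $n/d\to\infty$ and $\log n=O(\log d)$.

Define $\sigma=\sigma(d)$ and the weights $r$ by
$$\mathbb E\frac{\sigma^2}{\sigma^2+\|x_1\|^2}=\frac1{d+1},\qquad r_i:=\frac1N\,\frac{\sigma^2}{\sigma^2+\|x_i\|^2}.$$
The first equation forces $\sigma^2=o(d^{2/a})$. Lemma 3.1(i) with $\Pi=I$ provides uniform integrability, and we obtain
$$\sigma^2\sim c_\alpha d^{2/a-1},\qquad \mathbb E(nr_i)^p\le C_p,\qquad\sum_ir_i\to1\ \text{ in probability}.\tag{3}$$

Let $\eta:=N^{-\gamma}$, where $\gamma\in(0,\frac14]$ is fixed so small that $\eta\ge d^{-1/2}$. The letter $\varepsilon$ stands for deterministic sequences with
$$\varepsilon=O(N^{-p})\quad\text{for every }p.$$
These may change from line to line and absorb constants and powers of $N$. We call the sample *regular* if the following holds for both $V=X$ and $V=Z$:

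- **(R1)** $\max_iNr_i\le d^{-2/3}$, and $\sum_{i\in S}r_i\ge c$ whenever $|S|\ge n/3$.
- **(R2)** $\sum_i\big(|\ell_i(r)-\frac1N|-\frac{4\eta}N\big)_+\le\varepsilon n$.
- **(R3)** $\operatorname{cut}_r(S)\ge c|S|/N-\varepsilon n$ whenever $|S|\le n/2$.

**Lemma 3.3 (Regularity).** For suitable $c$ and $\varepsilon$, w.h.p. the sample is regular and $\|\sum_ir_ix_ix_i^{\mathrm T}\|\le\sigma^2\log d$.

The proof is given in the appendix.

## 4 Limit Distribution of the Filter

In this section, we first show that most weights of the filter are close to a multiple of $r$, and then that the remaining ones are not too large. The central limit theorem follows from a comparison of $\hat w$ with the even vector $w^0$.

### 4.1 Analysis of the Weights

We call $K$ a *core* for $w$ and $V$ if $|K^c|\le\varepsilon n$ and $\mathcal E^V_w(f)\ge\frac cN\sum_Kf_i^2$ for all $f$ with median 0. Removing $\varepsilon n$ further indices from a core leaves a core.

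For $w\in\{\hat w,w^0\}$, let $\lambda$ be the lower median of the ratios $w_i/r_i$, and put
$$\zeta:=\sqrt\eta\,\lceil\log N\rceil\to0,\qquad E:=\{i:|\log(w_i/(\lambda r_i))|>\zeta\}.$$

**Lemma 4.1 (Typical Weights).** For a regular sample and $w\in\{\hat w,w^0\}$ we have $\lambda\le C$ and $|E|\le\varepsilon n$. Moreover, $w$ has a core for $V=X$ and a core for $V=Z$.

*Proof.* At least half of the indices satisfy $w_i\ge\lambda r_i$, so that (R1) gives $\lambda\le C$. Let $V$ and $\beta$ belong to $w$ as in (1). By (R2), (R3) and Lemma 2.2, the vector $r$ has a core.

Put $\Delta:=\log(w/(\lambda r))$ and $h:=\sqrt\eta$. For $\tau\ge0$ let $S(\tau):=\{i:\Delta_i>\tau\}$ and $f:=\min\{(\Delta-\tau)_+,h\}$. Since $\ell_i(w)\le1/N$, Lemma 2.1(iii) and (R2) yield
$$\frac{ch^2}N\big(|S(\tau+h)|-\varepsilon n\big)\le\langle f,\ell(w)-\ell(r)\rangle\le h\Big(\frac{5\eta}N|S(\tau)|+\varepsilon n\Big).$$
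Hence
$$|S(\tau+h)|\le Ch\,|S(\tau)|+\varepsilon n.$$
The same holds for $S(\tau):=\{i:\Delta_i<-\tau\}$ and $f:=-\min\{(-\Delta-\tau)_+,h\}$. Indeed, on this set $w_i\le Cr_i$, so that $\ell_i(w)\ge(1-\eta)/N$ by (1) and (R1). We iterate $\lceil\log N\rceil$ times, as in De Giorgi's level set method. Since $(Ch)^{\log N}=O(N^{-p})$ for every $p$, we obtain $|E|\le\varepsilon n$.

Thus $w$ arises from $\lambda r$ by applying factors in $[\mathrm e^{-\zeta},\mathrm e^\zeta]$ and then changing at most $\varepsilon n$ entries. By Lemma 2.1(i), (ii) together with (R2) and (R3), it satisfies the assumptions of Lemma 2.2 with $b=\varepsilon n$ for either choice of $V$. ∎

If $N$ grows slowly, the bound on $|E|$ is large, and so far nothing prevents $E$ from carrying almost all the weight. This is excluded next.

**Lemma 4.2 (Large Weights).** For $w\in\{\hat w,w^0\}$ we have $\|w\|_4=O_P(n^{-3/4})$.

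*Proof.* Passing to subsequences, we may assume that either $N\ge d^{\,c}$ or $\log N=o(\log d)$. In the first case $\varepsilon n\to0$. Then w.h.p. $E$ is empty and $w\le Cr$, so that the claim follows from (3).

In the second case $1/n=O(N^{-p})$ for every $p$. Fix $i$ and mark all objects of the sample without $x_i$ by a prime. Assume that the full sample is regular. By Lemma 2.1(ii), the reduced sample is then regular with modified $c$ and $\varepsilon$ which do not depend on $i$. Lemma 4.1 provides $\lambda'\le C$ and a core $K'$ for $w'$ and $V'$ which is disjoint from $E'$. We choose $K'$ as a function of the reduced sample.

*Step 1: Inserting $x_i$ creates only boundedly many large weights in $K'$.* Let $\tilde w$ be the restriction of $w$ to the indices $k\ne i$, and put
$$\Delta:=\log(\tilde w/w'),\qquad\tau:=\max\{0,1+\log(\lambda/\lambda')\},\qquad f:=\min\{(\Delta-\tau)_+,1\}.$$
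The vector $f$ vanishes outside $E\cup E'$ and so has median 0. If $f_k>0$, then $w_k>w'_k$, and (1) gives
$$\ell_k(w)=\frac1N-\beta w_k\le\frac1{N'}-\beta w_k'=\ell_k'(w').$$
Deleting a row increases the other leverage scores and preserves the total $D$. Hence the numbers $\ell_k'(\tilde w)-\ell_k(w)$ are nonnegative with sum $\ell_i(w)\le1/N$. With Lemma 2.1(iii) we conclude that
$$\frac cN\sum_{k\in K'}f_k^2\le\langle f,\ell'(\tilde w)-\ell'(w')\rangle\le\frac1N .$$
Therefore $H:=\{k\in K':f_k=1\}$ has at most $C$ elements. For $k\in K'\setminus H$ we have
$$w_k\le \mathrm e^{\tau+1}w'_k\le C\max\{\lambda,\lambda'\}\,r_k\le Cr_k.$$

*Step 2: A subspace which does not depend on $x_i$.* Let $U\subset\mathbb R^d$ be the orthogonal complement of all $x_k$ with $k\notin K'\cup\{i\}$ and of all eigenvectors of $\sum_{k\ne i}r_kx_kx_k^{\mathrm T}$ with eigenvalue above $4\sigma^2$. This matrix has trace at most $\sigma^2(d+\nu)$, so that $\dim U\ge d/2$. If the reduced sample is not regular, set $U:=\mathbb R^d$. The projection $\Pi$ onto $U$ is then independent of $x_i$.

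For $u\in U$ let $Q(u):=\sum_{k=1}^nw_k(x_k^{\mathrm T}u)^2$. By the Cauchy–Schwarz inequality,
$$w_k(x_k^{\mathrm T}u)^2\le\ell_k(w)\,Q(u)\le Q(u)/N\qquad\text{for all }k.\tag{4}$$
We use Step 1 on $K'\setminus H$ and (4) on $H\cup\{i\}$. All other terms vanish, so that
$$Q(u)\le C\sigma^2\|u\|^2+\frac{|H|+1}N\,Q(u).$$
As $N\to\infty$, it follows that $Q(u)\le C\sigma^2\|u\|^2$. Now (4) with $k=i$ and $u=\Pi x_i$ gives
$$nw_i\le C\,d^{2/a}\,\|\Pi x_i\|^{-2}.$$
By Lemma 3.1(i), $\mathbb E\big[(nw_i)^4\,1_{\text{regular}}\big]\le C$. Summation over $i$ and Markov's inequality finish the proof. ∎

We record a consequence of Hölder's inequality and Lemma 3.1(ii). Suppose that a random vector $u$ has w.h.p. at most $\varepsilon n$ nonzero entries and that $\|u\|_4=O_P(n^{-3/4})$. Then $\|u\|_a=O_P(\varepsilon^{1/a-1/4}n^{1/a-1})$, while $\sigma/\sqrt n$ is of order $N^{1/2-1/a}n^{1/a-1}$. Hence
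$$\|u\|_1=o_P(1/N),\qquad (X^{\mathrm T}u)_J=o_P(\sigma/\sqrt n).\tag{5}$$
In particular, $w$ and $r$ both have mass $1+o_P(1)$ outside $E$. Thus $\lambda\to1$ in probability for $w=\hat w$ and for $w=w^0$.

### 4.2 Central Limit Theorem

**Theorem 4.3 (Limit Distribution of the GMMF).** Let $\nu\ge1$, $\alpha>0$, $\alpha\ne2$ and $a=\min\{\alpha,2\}$. Under Assumption 3.2, every pixel $j$ satisfies
$$\hat\mu_j=\sum_{i=1}^nr_ix_{ij}+o_P\big(\sigma/\sqrt n\big)\qquad\text{and}\qquad \sqrt n\;d^{\frac12-\frac1a}\,\hat\mu_j\Rightarrow\mathcal N(0,c_\alpha),$$
with $c_\alpha$ from (2). For Cauchy noise, $\sqrt{n/d}\,\hat\mu_j\Rightarrow\mathcal N(0,2/\pi)$.

*Proof.* The pixels are exchangeable, so we may replace $j$ by $J$. We pass from $r$ to $w^0$ and then to $\hat w$.

*Step 1: The weights $r$.* The variables $r_ix_{i1}$ are i.i.d. and symmetric. Their sum has variance
$$\frac{n\sigma^4}{N^2d}\,\mathbb E\frac{\|x_1\|^2}{(\sigma^2+\|x_1\|^2)^2}=\frac{n\sigma^2}{N^2d}\Big(\frac1{d+1}-\mathbb E(Nr_1)^2\Big)\sim\frac{\sigma^2}n .$$
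Since $r_1\|x_1\|^2\le\sigma^2/N$, the fourth moments sum to at most $\frac nd\frac{\sigma^4}{N^2}\mathbb Er_1^2\le \frac CN\frac{\sigma^4}{n^2}$. Lyapunov's theorem gives $\sqrt n\,(X^{\mathrm T}r)_J/\sigma\Rightarrow\mathcal N(0,1)$.

*Step 2: The weights $w^0$.* The vectors $w^0$ and $r$ and the exceptional set $E^0$ of $w^0$ are even. Given $J$ and the rows up to sign, the sum $\sum_{i\notin E^0}(w_i^0-r_i)x_{iJ}$ therefore has mean zero and variance at most
$$\max_{i\notin E^0}(w_i^0/r_i-1)^2\,\sum_ir_i^2x_{iJ}^2=o_P(\sigma^2/n).$$
The sum over $E^0$ is covered by (5). Hence $(X^{\mathrm T}(w^0-r))_J=o_P(\sigma/\sqrt n)$.

*Step 3: Comparison of $\hat w$ and $w^0$.* Let
$$q:=\big\|P^X(w^0)\sqrt{w^0}\big\|^2=\sum_{i,k}w_i^0w_k^0\,x_i^{\mathrm T}M^X(w^0)^{-1}x_k .$$
Its average over the signs is $\sum_iw_i^0\ell_i^X(w^0)\le1/N$, so that $q=O_P(1/N)$. We have $P^Z(w^0)=P^X(w^0)+\rho\rho^{\mathrm T}$, where $\rho$ is the unit vector in direction $(I-P^X(w^0))\sqrt{w^0}$. The vector $g:=\sqrt{w^0}-\rho$ satisfies $\|g\|^2=2-2\sqrt{1-q}\le2q$. Subtracting the two equations in (1) gives
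$$\ell^Z(\hat w)-\ell^Z(w^0)+(\nu-1)(\hat w-w^0)=w^0-\rho^2=2\sqrt{w^0}\,g-g^2.\tag{6}$$

Assume that the sample is regular. Let $m$ be a median of $\Delta:=\log(\hat w/w^0)$, and let $f$ be $\Delta-m$ clipped to $[-1,1]$. Choose a core $K$ for $w^0$ and $Z$ which avoids the exceptional sets of $\hat w$ and $w^0$. By Lemma 4.1, $f=\Delta-m$ on $K$. Moreover $m=o_P(1)$, since both factors $\lambda$ tend to one.

Since $f$ is a nondecreasing function of $\Delta$ and $\hat w$, $w^0$ have the same sum, we have $\langle f,\hat w-w^0\rangle\ge0$. Put $y:=\frac1N\sum_Kf_i^2$ and $y_0:=\sum_{i\notin K}w_i^0$. As $w_i^0\le 1/N$, we have $\sum_iw_i^0f_i^2\le y+y_0$. Taking the inner product of (6) with $f$ and using Lemma 2.1(iii), we obtain
$$cy\le2\sqrt{2q}\,\sqrt{y+y_0}+2q .$$
Hence $y\le C(q+y_0)=O_P(1/N)$ by (5), that is, $\sum_Kf_i^2=O_P(1)$.

*Step 4: The weights $\hat w$.* Write $\hat w=\mathrm e^mw^0+u+u'$, where $u$ is supported on $K$ and $u'$ on $K^c$. The vector $u'$ is covered by (5). Further $|u_i|\le Cr_i|f_i|$, so that Lemma 3.3 and (R1) give w.h.p.
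$$\frac1d\|X^{\mathrm T}u\|^2\le\frac1d\Big\|\sum_ir_ix_ix_i^{\mathrm T}\Big\|\sum_i\frac{u_i^2}{r_i}\le\frac{C\sigma^2\log d}{N\,d^{5/3}}\sum_Kf_i^2=o_P(\sigma^2/n).$$
Thus $\hat\mu_J=\mathrm e^m(X^{\mathrm T}w^0)_J+o_P(\sigma/\sqrt n)$. Together with Steps 1 and 2 and (3), this proves the theorem. ∎

**Remark 4.4 (Other Patch Weights).** No choice of even weights $v_i$ with sum one has a smaller mean squared error than this asymptotic variance. Averaging over the signs and applying the Cauchy–Schwarz and Jensen inequalities gives
$$\frac1d\,\mathbb E\Big\|\sum_iv_ix_i\Big\|^2=\frac1d\,\mathbb E\sum_iv_i^2\|x_i\|^2\ge\frac1{nd\;\mathbb E\|x_1\|^{-2}}\sim\frac{c_\alpha d^{2/a-1}}n .$$
This includes all weights which depend on the distances to the unknown noise-free patch. The optimality of inverse square weights is known from high-dimensional location tests for elliptical data [7].

## 5 Proportional Sample Sizes

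The Cauchy experiments in [16] use $d=25$ and $n\in\{40,50\}$. In this section, we therefore let $\alpha=1$ and
$$n/d\to\kappa\in(1,\infty).$$
Constants may depend on $\kappa$. The weights $r$ are no longer known to approximate $\hat w$, and we use the weights of Tyler's estimator instead. Put $Y:=X/n$.

**Lemma 5.1.** There are an even random vector $t^*\in\mathbb R^n$ and a random number $\lambda>0$ such that w.h.p.

(i) $\|t^*\|_1\le Cn$, and every $d\times d$ submatrix of $Y$ has at least $d/2$ singular values $\ge c$;

(ii) $\lambda\le C$, and $|\log(n\hat w_i/\lambda)-t_i^*|\le n^{-1/4}$ for all but $Cn/\log n$ indices.

*Proof.* (i) Let $m_k$ be the expectation of $|\det|^{-1/2}$ for a $k\times k$ matrix with independent standard Cauchy entries. Given the other rows, expansion along the first row shows that the determinant is Cauchy distributed with scale $\sum_j|C_j|$, where the $C_j$ are the cofactors. By convexity, $(\sum_j|C_j|)^{-1/2}\le k^{-3/2}\sum_j|C_j|^{-1/2}$. Hence $m_k\le m_1k^{-1/2}m_{k-1}$, where $m_1=\sqrt2$.

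Consequently $\mathbb E|\det Y_S|^{-1/2}\le C^n$ for each set $S$ of $d$ rows. By Markov's inequality and a union bound, w.h.p. $|\det Y_S|\ge \mathrm e^{-Cn}$ for all such $S$. The columns $y_j$ of $Y$ are independent with $\mathbb P(\|y_j\|>t)\le C/t$. By Hadamard's inequality, w.h.p.
$$\det(I+Y^{\mathrm T}Y)\le\prod_j(1+\|y_j\|^2)\le \mathrm e^{Cn}.$$
So the singular values of $Y_S$ have product at least $\mathrm e^{-Cn}$, and those above $1$ have product at most $\mathrm e^{Cn}$. This gives the second claim.

On the hyperplane $\sum_it_i=0$ consider
$$\Phi(t):=\log\det\big(Y^{\mathrm T}\operatorname{diag}(\mathrm e^t)Y\big)=\log\sum_{|S|=d}\mathrm e^{\sum_{i\in S}t_i}(\det Y_S)^2 .$$
The maximum of $\sum_St_i$ over $|S|=d$ equals the maximum of $\langle\xi,t\rangle$ over all $\xi\in[0,1]^n$ with sum $d$. For $\xi$ we take $\frac dn\mathbf 1$ plus a small multiple of the centered vector $\operatorname{sgn}t$, and obtain
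$$\Phi(t)\ge c\|t\|_1-Cn,\qquad\Phi(0)\le Cn.\tag{7}$$
The function $\Phi$ is strictly convex and does not depend on the signs of the rows. So its minimizer $t^*$ is even, and $\|t^*\|_1\le Cn$ by (7).

(ii) The weights $w^*:=\mathrm e^{t^*}$ satisfy $\ell^X_i(w^*)=d/n$. The scores $\ell_i^X(\hat w)\le\ell_i^Z(\hat w)\le(d+\nu)/n$ also sum to $d$, so that $\|\ell^X(\hat w)-\ell^X(w^*)\|_1\le2\nu$. Let $\lambda$ be a median of $n\hat w_i/w_i^*$. Three quarters of the $t^*_i$ are at least $-C$, and thus $\lambda\le C$.

Let $h:=n^{-1/4}$, and let $f$ be $h^{-1}(\log(n\hat w/\lambda)-t^*)$ clipped to $[-1,1]$. Lemma 2.1(iii) applied to $hf$ gives $\mathcal E_{w^*}(f)\le Cn^{1/4}$. Denote the mean of $f$ by $\bar f$ and put $s:=\frac14\log n$. By Taylor's formula and Lemma 2.1(i),
$$\Phi\big(t^*+s(f-\bar f)\big)\le\Phi(t^*)+s^2\mathrm e^{2s}\,\mathcal E_{w^*}(f)\le Cn .$$
Since $f$ has median 0, (7) yields $\|f\|_1\le\|f-\bar f\|_1\le Cn/\log n$. This bounds the number of indices with $|f_i|=1$. ∎

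**Theorem 5.2 (Inconsistency for Cauchy Noise).** Let $\nu\ge1$, $\alpha=1$ and $n/d\to\kappa\in(1,\infty)$. Then there is $c>0$ such that $\mathbb P(|\hat\mu_j|>c)\ge c$ for every pixel $j$ and all large $d$.

*Proof.* Otherwise $\hat\mu_J\to0$ in probability along a subsequence, to which we restrict ourselves. Let $T=T(n)\to\infty$ with $\mathrm e^T\le\log n$, and define the even vector $b$ by $b_i:=\mathrm e^{t_i^*}1_{\{t_i^*\le T\}}$. By Lemma 5.1, w.h.p.
$$n\hat w=\lambda b+nu+e,$$
where $u$ has at most $Cn/T=o(n)$ nonzero entries and $\|e\|_\infty\le Cn^{-1/4}\log n$. Since $\|y_J\|_1=O_P(\log n)$, we get
$$\lambda(Y^{\mathrm T}b)_J+(X^{\mathrm T}u)_J=\hat\mu_J+o_P(1)=o_P(1).\tag{8}$$

*Step 1: $\lambda\to0$ in probability.* Condition on the rows up to sign, assuming that Lemma 5.1(i) holds. Then $Y^{\mathrm T}b=B\varsigma$ with a fixed matrix $B$ and a vector $\varsigma$ of independent signs. As $\kappa>1$, at least $d$ indices satisfy $|t_i^*|\le C$. Hence $B$ has at least $d/2$ singular values $\ge c$.

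For each subspace $U$ of dimension at most $d/4$ we thus have $\operatorname{dist}(B\varsigma,U)\ge c\|Q_U\varsigma\|$, where $Q_U$ is an orthogonal projection of rank $k\ge d/4$. The Hanson–Wright inequality [18] gives $\mathbb P(\|Q_U\varsigma\|^2\le k/2)\le2\mathrm e^{-ck}$. For any deterministic $k'=o(n)$, there are only $\mathrm e^{o(n)}$ subspaces spanned by at most $k'$ rows of $X$ and at most $k'$ coordinate vectors, and they do not depend on the signs. So w.h.p. $Y^{\mathrm T}b$ has distance at least $c\sqrt d$ from all of them.

By (8) there is a sequence $\omega\to0$ such that w.h.p. at most $\omega d$ entries of $\lambda Y^{\mathrm T}b+X^{\mathrm T}u$ exceed $\omega$ in modulus. Then $\lambda Y^{\mathrm T}b$ lies within distance $\omega\sqrt d$ of one of these subspaces, and $\lambda\le\omega/c$.

*Step 2: Contradiction.* Since $\lambda$ does not depend on $T$, we may now let $T$ grow so slowly that $\lambda \mathrm e^T\to0$ in probability. Given $J$ and the rows up to sign, $(Y^{\mathrm T}b)_J$ has mean zero and variance at most $\mathrm e^{2T}\|y_J\|^2$. Hence $\lambda(Y^{\mathrm T}b)_J=o_P(1)$, and (8) gives $(X^{\mathrm T}u)_J=o_P(1)$.

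On the other hand, $\sum_iu_i=1+o_P(1)$. For deterministic $u$, the variable $(X^{\mathrm T}u)_1$ is Cauchy distributed with scale $\|u\|_1$. By Lemma 3.1(ii) we therefore have $\liminf\mathbb P(|(X^{\mathrm T}u)_J|>\frac12)\ge\frac12$, which is a contradiction. ∎

Theorems 4.3 and 5.2 together give the threshold for consistency.

**Corollary 5.3.** Let $\nu\ge1$, $\liminf n/d>1$ and $\log n=O(\log d)$. Under white Cauchy noise, the error of a filtered pixel tends to zero in probability if and only if $n/d\to\infty$.

## 6 Conclusion

Under white Student-$t$ noise and for $n/d\to\infty$, the GMMF on large patches behaves like a mean with inverse square weights, whatever fixed value of $\nu$ is used. For noise of finite variance, its asymptotic variance is that of the arithmetic mean. For Cauchy noise, $n$ patches give the accuracy which the pixelwise myriad filter reaches with $\pi n/d$ samples.

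Several questions remain open. We have not identified the limit law for bounded $n/d$, and we have not treated $\alpha=2$ or superpolynomial $n$. Theorem 4.3 concerns convergence in distribution and makes no claim about moments. Finally, the complete method in [16] selects patches by similarity and averages the estimates from overlapping patches. Our model contains neither step, and it would be interesting to know how much of the factor $d$ the averaging recovers.

## A Appendix

*Proof of Lemma 3.3.* By (3), $\mathbb P(\max_iNr_i>d^{-2/3})\le C_p\,nd^{-p/3}$, which tends to zero for large $p$. Since $nr_i\Rightarrow c_\alpha/R>0$, w.h.p. at least $5n/6$ indices satisfy $nr_i\ge c$. This proves (R1), which we assume in the deterministic estimates below.

Let $V\in\{X,Z\}$ and
$$\theta_i:=\frac{v_i}{\sqrt{\sigma^2+\|x_i\|^2}},\qquad A_S:=\frac1N\sum_{i\in S}\theta_i\theta_i^{\mathrm T},\qquad A:=A_{\{1,\dots,n\}}=\sigma^{-2}M(r).$$
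Then $\|\theta_i\|\le1$, and (R1) gives $\|\theta_i\|^2\ge1-\eta$. By symmetry and the choice of $\sigma$, we have $\mathbb E\theta_i\theta_i^{\mathrm T}=I/(d+1)$.

We use the matrix Chernoff bound [20]: for independent positive semidefinite matrices $W_i$ of norm at most one and $s\in\mathbb R$,
$$\mathbb E\operatorname{tr}\exp\Big(s\sum_iW_i\Big)\le\operatorname{tr}\exp\Big((\mathrm e^s-1)\sum_i\mathbb EW_i\Big).\tag{9}$$

*Step 1: Spectrum and (R2).* Taking $s=1$ in (9) gives $\mathbb P(\|A\|>\log d)\le D\,\mathrm e^{2N-N\log d}\to0$. Taking $s=\pm\eta$ gives $\mathbb E\operatorname{tr}\exp(\pm\eta N(A-I))\le D\,\mathrm e^{\eta^2N}$.

Let $Q$ be the spectral projection of $A$ for the eigenvalues $\xi$ with $|\xi-1|>2\eta$. These satisfy $1+\xi\le3\exp(\eta N|\xi-1|-2\eta^2N)$, and hence $\mathbb E\operatorname{tr}Q(I+A)\le6D\,\mathrm e^{-\sqrt N}$. The same argument applies to each diagonal entry. With $G:=\{j\le D:A_{jj}\le1+2\eta\}$ we therefore have w.h.p.
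$$\operatorname{tr}Q(I+A)+\sum_{j\notin G}(1+A_{jj})\le\varepsilon n.\tag{10}$$
Now $N\ell_i(r)=\theta_i^{\mathrm T}A^{-1}\theta_i$ differs from $1$ by at most $4\eta+\theta_i^{\mathrm T}Q(A^{-1}+I)\theta_i$. The last terms sum to $N\operatorname{tr}Q(I+A)$, which proves (R2).

*Step 2: Reduction of (R3).* Let $|S|\le n/2$ and $m:=|S|/N$. We have
$$\operatorname{cut}_r(S)=\sum_{i\in S}\ell_i(r)-\|A^{-1/2}A_SA^{-1/2}\|_F^2 ,$$
and the last matrix has its eigenvalues in $[0,1]$. By (10), the vectors $u$ supported on $G$ with $Qu=0$ form a subspace of codimension at most $\varepsilon n$. On it, $u^{\mathrm T}Au\ge(1-2\eta)\|u\|^2$. The Courant–Fischer principle and (R2) yield
$$\operatorname{cut}_r(S)\ge(1-4\eta)m-(1-2\eta)^{-2}\sum_{j,l\in G}(A_S)_{jl}^2-\varepsilon n.\tag{11}$$

*Step 3: Off-diagonal entries.* Let $\psi_i$ be $\theta_i\theta_i^{\mathrm T}$ with its diagonal set to zero, regarded as a vector. The products $\theta_{ij}\theta_{il}$, $j<l$, are orthogonal in $L^2$ by symmetry, and $\mathbb E\theta_{ij}^2\theta_{il}^2\le1/(d^2-1)$ by exchangeability. Thus $\sum_i\mathbb E\psi_i\psi_i^{\mathrm T}\preceq(3N/d)I$. By (9) with $\mathrm e^s=\eta d/3$,
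$$\mathbb P\Big(\Big\|\sum_i\psi_i\psi_i^{\mathrm T}\Big\|>\eta N\Big)\le D^2\Big(\frac{3\mathrm e}{\eta d}\Big)^{\eta N}\to0 .$$
Hence w.h.p., for all $S$, the squares of the off-diagonal entries of $A_S$ sum to $N^{-2}\|\sum_S\psi_i\|^2\le\eta m$.

*Step 4: Diagonal entries.* Put $s_j:=(A_S)_{jj}$. If $V=Z$ and $d+1\in G$, then $s_{d+1}^2\le2\sum_Sr_i\le2\eta m$. From now on, indices and complements refer to $\{1,\dots,d\}$. Then $(1-\eta)m\le\sum_js_j\le m$.

For $B\subset\{1,\dots,d\}$ let $p_i(B):=\sum_{j\in B}\theta_{ij}^2$. We have
$$\mathbb E\,p_i(B)p_i(B^c)=|B|\,(d-|B|)\,\mathbb E\theta_{i1}^2\theta_{i2}^2.$$
For $|B|=\lfloor d/2\rfloor$ the left side has a positive limit. Indeed, the squared norms of the two halves of $x_i$, divided by $d^{2/a}$, converge in law to independent positive variables, and $\sigma^2=o(d^{2/a})$. So the expectation is at least $c|B|/d$ whenever $|B|\le4d/5$.

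By the scalar Chernoff bound, the sum over $i$ falls below half its mean with probability at most $\mathrm e^{-cN|B|}$. For $k\ge \mathrm e^{-\sqrt N}d$ there are at most $\mathrm e^{(1+\sqrt N)k}$ sets of size $k$, and smaller sets are absorbed by the error term. Hence w.h.p.
$$\frac1N\sum_ip_i(B)p_i(B^c)\ge c|B|-\varepsilon n\qquad\text{for all }|B|\le4d/5.\tag{12}$$

Now take $B:=\{j:s_j>2/3\}$, so that $|B|\le3m/2\le4d/5$, and put
$$F:=\sum_{j\notin B}s_j+\sum_{j\in B}(A_{jj}-s_j)=\frac1N\Big(\sum_{i\in S}p_i(B^c)+\sum_{i\notin S}p_i(B)\Big).$$
By (12), $F\ge c|B|-\varepsilon n$. Together with (10), this gives
$$(1-\eta)m\le\sum_js_j\le F+2|B|+\varepsilon n\le CF+\varepsilon n.$$
For $j\in G$, the number $s_j(1+2\eta-s_j)$ is at least one third of the term with index $j$ in $F$. Consequently
$$\sum_{j\in G}s_j^2\le(1+2\eta)m-F/3+\varepsilon n\le(1-c)m+\varepsilon n .$$
Inserting the bounds of Steps 3 and 4 into (11) and using $\eta\to0$, we obtain (R3). ∎
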